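# The Price of Decoupling Survival Losses: Limits of the Exact DRO Cox Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) theory needs a loss that is an average of terms involving one data point each. Hu and Chen (2024) put the Cox loss in this form by adding parameters and minimizing over them. We determine how far this technique extends. We allow arbitrary added parameters and charge them for approximation error plus overfitting of the average loss, in the worst case over data distributions. The smallest total at sample size $n$ is the *price of decoupling*.

Among smooth risk-set losses with a non-additive comparison kernel, on a fixed grid of at least three times and for models that can express step functions, the price vanishes only for reparameterizations of the Cox loss. For the Cox loss with arbitrary bounded scores on $m$ time points, with $m,n$ large and $m$ at most polynomial in $n$, the price is $\min\{m/n,n^{-2/3}\}$ up to logarithmic factors. Breslow's construction is therefore optimal on coarse grids and far from optimal on fine ones. In continuous time the Cox price is bounded away from zero. For DeepHit with Lipschitz networks in dimension $d\ge3$, the price has exact order $n^{-2/d}$. If the added parameters must also reproduce the loss on weighted data, our impossibility results hold at every DRO radius.

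## 1. Introduction

Survival models predict the time until an event such as death or relapse. One way to make them serve all large subpopulations is to train them with DRO (Hashimoto et al., 2018; Duchi and Namkoong, 2021). The theory of DRO assumes that each data point has its own loss. Common survival losses instead compare each patient with everyone still at risk.

Hu and Chen (2024) give two remedies. The first is sample splitting, which they show converges at rate $\widetilde O(n^{-1/2})$ for special cases of the Cox and DeepHit models. The second, their *exact* approach, treats the baseline hazard as an extra parameter, following Breslow (1972). The enlarged loss decouples across data points, and minimizing out the extra parameter recovers the Cox loss. They remark that they see no easy way to do this for other coupled losses.

We show that there is an obstruction. We call any enlargement of this kind a *lifting*. Every bounded loss has an exact lifting, because the extra parameter can store the training set. But such a lifting overfits, so its training loss says nothing about its population loss. We therefore study the price $\Pi_n$, the smallest possible sum of approximation error and overfitting. Our results are as follows, with precise assumptions in Sections 3 and 4.

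| Loss | Models | Times | Price $\Pi_n$ |
|---|---|---|---|
| Smooth non-additive risk-set loss other than Cox | include step functions | fixed grid | $\ge c$ for large $n$ |
| Cox | all bounded scores | $m\le\mathrm{poly}(n)$ points | $\widetilde\Theta(\min\{m/n,n^{-2/3}\})$ |
| Cox | all bounded scores | infinitely many | $\ge c$ |
| DeepHit | Lipschitz, $d\ge3$ | fixed grid | $\Theta(n^{-2/d})$ |
| DeepHit | linear softmax, unbounded weights, $d\ge2$ | fixed grid | $\ge c$ |

The lower bounds assume nothing about the dimension, smoothness or magnitude of the lifting. The $n^{-2/3}$ and $n^{-2/d}$ upper bounds come from new liftings.

**Related work on coupled survival losses.** Jin et al. (2025) obtain per-point Cox losses for DRO by holding the training data fixed inside the risk sets. Kim et al. (2026) optimize a weighted coupled loss directly and use the exact DRO Cox method as a baseline. Outside survival analysis, Ying et al. (2016) decouple the squared pairwise ranking loss, using a maximization variable as well as minimization variables. We know of no earlier lower bound on the bias and overfitting of liftings.

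**Related work on the tools we use.** A minimum of expected losses is concave in the distribution, and conversely the tangents of a concave function define a loss (Savage, 1971; Gneiting and Raftery, 2007). The closest general theory is elicitation complexity (Frongillo and Kash, 2021), which counts the parameters needed to obtain a functional by loss minimization. Our question allows approximation, and it allows an arbitrary offset that depends on the data but not on the model. Such an offset can restore concavity, so nonconcavity alone proves nothing. We show that the offset needed is too curved to be estimated.

Our proofs adapt Assouad's hypercube, the threshold trees of Littlestone (1988), the use of dyadic martingales to obstruct convexity (Pisier, 1975; Kalton et al., 2008), the coalescent (Kingman, 1982), and the multiscale bound of Dudley (1969).

**Outline.** Section 2 gives background. Section 3 defines the price and characterizes the Cox loss. Section 4 gives the rates and the consequence for DRO, and Section 5 discusses open questions. Proofs are in the appendices.

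## 2. Background

### 2.1 Survival Analysis Setup

A data point is $z=(x,y,\delta)\in\mathcal Z=\mathcal X\times\mathcal T\times\{0,1\}$. It consists of features, an observed time and an event indicator. Unless stated otherwise, $\mathcal T=[m]=\{1,\dots,m\}$.

Let $\mathcal P$ be the set of finitely supported distributions on $\mathcal Z$. These serve both as populations and as weighted datasets. Let $\mathcal P_n\subset\mathcal P$ consist of the empirical distributions of $n$ points, with repeats allowed. For $P\in\mathcal P$, write $P[u]$ for the mean of $u$, and $P_n$ for the empirical distribution of $n$ independent draws from $P$. The point mass at $z$ is $\mathbf e_z$.

A *coupled loss* is a family of functions $F_\theta:\mathcal P\to\mathbb R$ indexed by models $\theta\in\Theta$. Its training value is $F_\theta(P_n)$.

### 2.2 Examples of Coupled Losses

**Cox.** For a score $f:\mathcal X\to\mathbb R$, put
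$$d_t=P(y=t,\delta=1),\qquad s_t=P(y\ge t),\qquad s_t^f=P[\mathbf 1\{y\ge t\}e^{f(x)}].$$
Up to a term that does not involve $f$, the negative log partial likelihood (Cox, 1972) is
$$F_f(P)=-P[\delta f(x)]+\sum_{t:\,d_t>0}d_t\log s_t^f.\tag{1}$$

**DeepHit.** A model (Lee et al., 2018) outputs a probability vector $(f_1(x),\dots,f_m(x))$. With $S_t=\sum_{j>t}f_j$ and a fixed $\sigma>0$, its ranking loss is
$$F_\theta(P)=\sum_t P\big[\delta\mathbf 1\{y=t\}e^{S_t(x)/\sigma}\big]\;P\big[\mathbf 1\{y>t\}e^{-S_t(x)/\sigma}\big].\tag{2}$$
We omit the likelihood part of the DeepHit loss, which is already decoupled.

**Risk-set losses.** Let scores take values in an interval $I$. A kernel $k$ and a transform $\phi$ define
$$F_f(P)=\int_{\{\delta=1\}}\phi\Big(\int\mathbf 1\{y'\ge y\}\,k(f(x),f(x'))\,dP(z')\Big)\,dP(z).\tag{3}$$
This is a normalized version of the form in Assumption A4 of Hu and Chen (2024), with a general transform and with each patient included in their own risk set. The Cox loss has $\phi=\log$ and $k(a,a')=e^{a'-a}$. Pairwise ranking losses have $\phi(s)=s$.

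### 2.3 DRO and the Exact Cox Approach

For $\alpha\in(0,1]$, let $C_\alpha=\sqrt{2(1/\alpha-1)^2+1}$. The DRO risk of a per-point loss $u$ is
$$\rho^\alpha_P(u)=\inf_{\eta\in\mathbb R}\Big\{C_\alpha\sqrt{P\big[(u-\eta)_+^2\big]}+\eta\Big\}.$$
It is at least $P[u]$, with equality if $\alpha=1$ or if $P$ is a point mass.

On the grid $[m]$, the exact approach applies $\rho^\alpha$ to Breslow's loss
$$\ell(f,\psi,z)=-\delta\,(f(x)+\psi_y)+e^{f(x)}\sum_{t\le y}e^{\psi_t},\qquad\psi\in\mathbb R^m.\tag{4}$$
Minimizing over each $\psi_t$ gives
$$\inf_\psi P[\ell(f,\psi,\cdot)]=F_f(P)+\sum_t(d_t-d_t\log d_t).\tag{5}$$
The last sum depends on the data but not on $f$.

## 3. Which Survival Losses Can Be Decoupled?

### 3.1 Liftings and Their Price

**Definition.** A *lifting* is a set $\Psi$ and a function $\ell:\Theta\times\Psi\times\mathcal Z\to\mathbb R$, both allowed to depend on $n$, such that
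$$G_\theta(P)=\inf_{\psi\in\Psi}P[\ell(\theta,\psi,\cdot)]$$
is finite. Its *bias* and *optimism* are
$$b=\inf_{\Xi:\mathcal P_n\to\mathbb R}\ \sup_{\theta,\ P\in\mathcal P_n}|G_\theta(P)-F_\theta(P)-\Xi(P)|,\qquad g=\sup_{\theta,\ P\in\mathcal P}\{G_\theta(P)-\mathbb E\,G_\theta(P_n)\}.$$
The *price of decoupling* is $\Pi_n=\inf(b+g)$, where the infimum is over all liftings.

Zero bias is the property that (5) gives the exact approach. The optimism is the amount by which the lifted training loss understates its population value, for a fixed model. It is nonnegative because $G_\theta$ is concave. Adding a per-point loss to $F$ does not change the price.

Bias alone would be a vacuous criterion. If $|F|\le M$ on $\mathcal P_n$, take $\Psi=\mathcal P_n$ and
$$\ell(\theta,Q,z)=F_\theta(Q)+Mn^2\|\mathbf e_z-Q\|_2^2.$$
For $P\in\mathcal P_n$ the choice $Q=P$ is optimal, so $b=0$.

Small optimism, on the other hand, is a weak requirement. Any generalization bound for the lifted DRO objective that covers $\alpha=1$ implies it. If $|\Psi|\le2^N$ and $0\le\ell\le M$, Hoeffding's inequality gives $g\le M\sqrt{N/n}$. Thus a price bounded away from zero forces an accurate bounded lifting to store order $n$ bits.

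### 3.2 A Characterization of the Cox Loss

We make the following assumptions on (3).

- **A1 (kernel).** The interval $I$ is compact and $k:I^2\to(0,\infty)$ is continuous. The kernel is not of the additive form $k_1(a)+k_2(a')$.
- **A2 (transform).** The function $\phi$ is twice continuously differentiable on $(0,\infty)$, and $\phi'$ never vanishes. As $s\to0$, $|\phi(s)|$ grows at most polynomially in $1/s$.
- **A3 (models).** We have $\mathcal X=\mathbb R$ and a fixed $m\ge3$. The class $\Theta$ of functions $\mathbb R\to I$ contains all step functions with at most four pieces.

In A3 it suffices that $\Theta$ can match these step functions on finite sets, as a small ReLU network can.

**Theorem 1.** *Under A1–A3, exactly one of the following holds.*

1. *We have $k(a,a')=k_1(a)k_2(a')$ with $k_1,k_2>0$, and $\phi=c\log+\,c'$ on $(0,\max k]$ with $c>0$. The loss is then a per-point term plus $c$ times the Cox loss of the score $\log k_2(f)$, and $\Pi_n=O(1/n)$.*
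2. $\liminf_{n\to\infty}\Pi_n>0$.

For example, the exponential, logistic and sigmoid pairwise ranking losses all fall in the second case. They cannot be decoupled even approximately without overfitting.

The proof is in Appendix B. Any other loss fails to be concave along some direction that moves only the features. Step functions let us repeat this failure on ever smaller intervals, and the offset must compensate each time. Small optimism limits the total amount of compensation.

## 4. Optimal Rates for Cox and DeepHit Models

### 4.1 Cox Models

**Theorem 2.** *Let $\mathcal X$ be infinite, let $B>0$, and let $\Theta$ consist of all $f:\mathcal X\to[-B,B]$. For the loss (1), there are $c,C>0$ depending only on $B$ such that the following hold.*

*(a) If $m,n\ge C$, then*
$$c\min\Big\{\frac mn,\ n^{-2/3}\Big\}\le\Pi_n\le C\min\Big\{\frac mn,\ (\log m)\Big(\frac{\log n}{n}\Big)^{2/3}\Big\}.$$

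*(b) For all $m$ and $n$, Breslow's lifting (4) has $b=0$ and $\dfrac{\min\{m,n\}}{18n}\le g\le\dfrac{Cm}n$.*

*(c) If $\mathcal T\subset[0,\infty)$ is infinite, then $\Pi_n\ge(1-e^{-B})/32$ for every $n\ge2$.*

The proof is in Appendix C. Part (b) is essentially the classical bias of the plug-in entropy (Miller, 1955), and we include it for comparison.

Breslow's lifting is optimal when $m\lesssim n^{1/3}$. When $m\asymp n$, it overfits by a constant, while our lifting has bias and optimism $\widetilde O(n^{-2/3})$.

Hu and Chen take their grid to be the observed event times. Each of their individual losses then still depends on the other patients through the grid. Part (c) shows that, for this model class in continuous time, no strictly per-point replacement has both small bias and small optimism.

### 4.2 DeepHit

**Theorem 3.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $m\ge3$ and $n\ge2$, and consider the loss (2).*

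*(a) Let $d\ge3$ and $0<\varrho<1/m$. Let $\Theta$ consist of all models for which every $f_j$ is 1-Lipschitz and at least $\varrho$. Then*
$$c\,n^{-2/d}\le\Pi_n\le C\,n^{-2/d},$$
*where $c,C>0$ depend only on $d,m,\varrho,\sigma$.*

*(b) Let $d\ge2$, and let $\Theta$ contain all softmax models with affine logits. Then $\Pi_n\ge\frac1{32}\sinh^2\!\big(\frac1{2\sigma}\big)$.*

The proof is in Appendix D. The conditions on $f_j$ in (a) are those of Hu and Chen's guarantee for DeepHit with sample splitting, which assumes $d\ge5$. In those dimensions the price is polynomially larger than $n^{-1/2}$.

### 4.3 Consequences at Every DRO Radius

The price is defined at $\alpha=1$. For $\alpha<1$, DRO reweights the data, so it is natural to ask that a lifting also be accurate on weighted datasets. Define $b^*$ like $b$, with $\mathcal P$ in place of $\mathcal P_n$. Breslow's lifting has $b^*=0$, and our upper bounds on $b$ also hold for $b^*$. Put
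$$G^\alpha_\theta(P)=\inf_\psi\rho_P^\alpha(\ell(\theta,\psi,\cdot)),\qquad g_\alpha=\sup_{\theta,P}\{G_\theta^\alpha(P)-\mathbb E\,G^\alpha_\theta(P_n)\}.$$

**Corollary 4.** *In the settings of Theorem 1 (case 2), Theorem 2(c) and Theorem 3(b), there is $c>0$ such that every lifting with $b^*<c$ has $g_\alpha=\infty$ for all $\alpha\in(0,1]$ and all $n$.*

In these settings no distribution-free generalization bound exists for the lifted DRO objective. The proof is in Appendix E.

## 5. Discussion

Within the class of Theorem 1, the exact approach works only for the Cox loss. Even there, its cost is governed by the resolution of the time grid. Several questions remain.

**Rates at a fixed radius.** Our matching rates concern $\alpha=1$. For a fixed $\alpha<1$ we prove only Corollary 4. We also do not study whether the new liftings improve fairness metrics. An offset is harmless when minimizing the average loss, but it changes which subpopulations DRO emphasizes.

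**Restricted populations and other reformulations.** Our lower bounds take a worst case over discrete populations, which may depend on $n$. Smoothness of the population could lower the price. The bounds also do not cover reformulations that use maximization variables, or that preserve only the minimizer of the loss.

**Logarithmic factors.** The exact dependence on $\log m$ and $\log n$ in Theorem 2(a) is open.

## Appendix A. General Tools

Fix a lifting with finite $b$ and $g$. Fix a reference model $\theta_0$, and write $G_0=G_{\theta_0}$. Let
$$\overline F_\theta(P)=\mathbb E[F_\theta(P_n)-F_{\theta_0}(P_n)].$$
A *bisection* is an identity $P=\frac12(P^++P^-)$ in $\mathcal P$. It has *gain* $\gamma$ if, for some $\theta$,
$$\tfrac12\big(\overline F_\theta(P^+)+\overline F_\theta(P^-)\big)-\overline F_\theta(P)\ge\gamma.$$

**Lemma 5.** *A bisection of gain $\gamma$ satisfies $G_0(P)-\frac12(G_0(P^+)+G_0(P^-))\ge\gamma-4b-2g$.*

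*Proof.* On $\mathcal P_n$, the functions $G_\theta-G_0$ and $F_\theta-F_{\theta_0}$ differ by at most $2b$. For every model, $G_\theta(P)-\mathbb EG_\theta(P_n)\in[0,g]$. Hence $|G_0-(G_\theta-\overline F_\theta)|\le2b+g$ on $\mathcal P$. Now use the concavity of $G_\theta$. ∎

**Lemma 6 (cubes).** *Suppose that $P$ has disjoint pairs of atoms $z_i^+,z_i^-$, where both atoms of pair $i$ have mass $p_i\ge1/(2n)$. For a sign vector $\xi$, put*
$$P_\xi=P+\sum_i\xi_i\,\tfrac13\sqrt{p_i/n}\,\big(\mathbf e_{z_i^+}-\mathbf e_{z_i^-}\big).$$
*For uniformly random $\xi$, we have $G_0(P)-\mathbb EG_0(P_\xi)\le g$. If every bisection $P=\frac12(P_\xi+P_{-\xi})$ has gain $\gamma$, then $\Pi_n\ge\gamma/4$.*

*Proof.* Draw $n$ points from $P$. Let $R_i$ be the count of $z_i^+$ minus that of $z_i^-$. Let $\xi_i$ be its sign, with ties broken by a fair coin. By symmetry, $\xi$ is uniform and independent of the $|R_i|$, the pair totals and the remaining counts. Therefore
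$$\mathbb E[P_n\mid\xi]=P+\sum_i\xi_i\frac{\mathbb E|R_i|}{2n}\big(\mathbf e_{z_i^+}-\mathbf e_{z_i^-}\big).$$
With $v=2np_i\ge1$, we have $\mathbb ER_i^2=v$ and $\mathbb ER_i^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|R_i|\ge\sqrt v/2$. So the coefficient $\mathbb E|R_i|/(2n)$ is at least $\sqrt{p_i/(8n)}$.

Flipping each $\xi_i$ independently with a suitable probability reduces this coefficient to $\frac13\sqrt{p_i/n}$. Then $\mathbb E[P_n\mid\xi]=P_\xi$, and concavity gives $\mathbb EG_0(P_n)\le\mathbb EG_0(P_\xi)$. This proves the first claim. Combined with Lemma 5, it gives $\gamma-4b-2g\le g$. ∎

A *tree of depth $h$* is a complete binary tree labeled by elements of $\mathcal P$, in which each internal node is the average of its two children.

**Lemma 7 (trees).** *Suppose that $H:\mathcal P\to\mathbb R$ satisfies $H(Q)-\mathbb EH(Q_n)\le g'$ for all $Q$. Then, for all $P$,*
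$$H(P)-\sum_zP(z)H(\mathbf e_z)\le7ng'.\tag{6}$$
*If there are trees of every depth whose bisections all have gain $\gamma$, then $\Pi_n\ge\gamma/4$.*

*Proof.* Let $P^{(0)}=P$, and let $P^{(i+1)}$ be the empirical distribution of $n$ draws from $P^{(i)}$. This is the Wright–Fisher chain. It is a martingale with finitely many states, and it is absorbed at $\mathbf e_z$ with probability $P(z)$. Each step before absorption lowers $H$ by at most $g'$ in conditional expectation. Since $g'\ge0$, it suffices to bound the expected absorption time by $7n$.

Trace the $n$ points of a generation back through their parents. If $j\ge2$ lineages have $j'$ distinct parents, then
$$\mathbb Ej'=n\big(1-(1-1/n)^j\big)\le j-\frac1n\binom j2+\frac1{n^2}\binom j3\le j-\frac{j(j-1)}{3n}.$$
By convexity, $\mathbb E[1/j']\ge1/j+1/(6n)$. So the number $T$ of steps needed to reach one lineage has mean at most $6n$. For $i\ge1$, the probability that $P^{(i)}$ is not a point mass is at most $\Pr(T>i-1)$. The expected absorption time is thus at most $1+6n$, which proves (6).

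For the second claim, sum Lemma 5 down a tree with root $P$ and apply concavity at the leaves:
$$h(\gamma-4b-2g)\le G_0(P)-\sum_zP(z)G_0(\mathbf e_z)\le7ng.$$
Now let $h\to\infty$. ∎

For upper bounds, let $\mathcal P^\circ\subset\mathcal P$ be nonempty. Assume that $(1-\tau)P+\tau Q\in\mathcal P^\circ$ whenever $P\in\mathcal P$, $Q\in\mathcal P^\circ$ and $0<\tau\le1$. We consider functions $\Lambda$ that depend continuously on finitely many means $P[u]$ and are smooth on $\mathcal P^\circ$. Let $T_Q\Lambda$ be the affine tangent of $\Lambda$ at $Q$, and put
$$D_\Lambda(P,Q)=\Lambda(P)-T_Q\Lambda(P).$$

**Lemma 8 (tangents).** *If $D_{\Lambda_\theta}\le\varepsilon$ on $\mathcal P\times\mathcal P^\circ$ for all $\theta$, then some lifting satisfies $\Lambda_\theta-\varepsilon\le G_\theta\le\Lambda_\theta$ on $\mathcal P$.*

*Proof.* Take $\Psi=\mathcal P^\circ$ and $\ell(\theta,Q,z)=T_Q\Lambda_\theta(\mathbf e_z)$. Then $P[\ell]=T_Q\Lambda_\theta(P)\ge\Lambda_\theta(P)-\varepsilon$.

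For the other inequality, let $Q_\tau=(1-\tau)P+\tau Q$ and $\varphi(\tau)=\Lambda_\theta(Q_\tau)$. Then $T_{Q_\tau}\Lambda_\theta(P)=\varphi(\tau)-\tau\varphi'(\tau)$. Since $\varphi$ is continuous at $0$, the mean value theorem on $[\tau,2\tau]$ gives a sequence $\tau_i\to0$ with $\tau_i\varphi'(\tau_i)\to0$. ∎

## Appendix B. Proof of Theorem 1

Choose scores $a_1,a_2,a_1',a_2'\in I$ and masses $\varepsilon,w>0$ with $\varepsilon+w\le1$. For $p,q\in(0,1)$, consider the following population.

- Mass $\varepsilon$ has an event at time 2. A fraction $p$ has score $a_1$ and the rest has score $a_2$.
- Mass $w$ is censored at time 3. A fraction $q$ has score $a_1'$ and the rest has score $a_2'$.
- The remaining mass is censored at time 1.

Let $\Gamma(p,q)$ be the loss (3) of this population.

**Step 1: if some $\Gamma$ is not concave, then $\liminf\Pi_n>0$.** By continuity, there are points $(p,q)$ and $(p,q)\pm(\eta,\eta')$ in $(0,1)^2$ such that
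$$\gamma=\tfrac12\big(\Gamma(p+\eta,q+\eta')+\Gamma(p-\eta,q-\eta')\big)-\Gamma(p,q)>0.$$

We build a tree. At the root, features are uniform on $(0,1)$ at time 2, uniform on $(1,2)$ at time 3, and zero at time 1. At any node, cut the time-2 features at their $p$-quantile and the time-3 features at their $q$-quantile. Let $f$ take the values $a_1,a_2,a_1',a_2'$ on the four resulting pieces. Form the two children by rescaling the pieces so that the fractions become $(p,q)\pm(\eta,\eta')$. The node is the average of its children, and their feature laws at times 2 and 3 again have densities.

After $h$ levels only finitely many cuts have been used. Collapse each interval between consecutive cuts, counting $0,1,2$ as cuts, to an interior point. This gives a tree in $\mathcal P$.

Let $\theta_0$ be a constant score. Its expected training loss is the same at every node, because the law of $(y,\delta)$ never changes. Using each node's $f$, all bisections have a common gain $\gamma_n$ that does not depend on $h$.

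The training loss of $f$ is a function of the empirical masses of the five groups of patients. It is continuous near their expectations. It is also polynomially bounded in $n$ by A2, since each argument of $\phi$ lies in $[\min k/n,\max k]$. The masses concentrate exponentially, so $\gamma_n\to\gamma$. Lemma 7 gives $\liminf\Pi_n\ge\gamma/4$.

**Step 2: if every $\Gamma$ is concave, then the loss has the form in case 1.** Put
$$\bar k_q(a)=qk(a,a_1')+(1-q)k(a,a_2'),\qquad\Delta(a)=k(a,a_1')-k(a,a_2').$$
Divide $\Gamma$ by $\varepsilon$ and let $\varepsilon\to0$. For every $w\in(0,1)$, the limit
$$p\,\phi(w\bar k_q(a_1))+(1-p)\,\phi(w\bar k_q(a_2))\tag{7}$$
is concave in $(p,q)$. It is affine in $p$, so its mixed derivative vanishes. Hence, for all $a_1',a_2'$, all $w\in(0,1)$ and, by continuity, all $q\in[0,1]$,
$$\phi'(w\bar k_q(a))\,\Delta(a)\quad\text{does not depend on }a.\tag{8}$$

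By A1 we can choose $a_1',a_2'$ so that $\Delta$ is not constant. By (8) and A2, $\Delta$ never vanishes. Let $\chi=\log|\phi'|$. Take logarithms of absolute values in (8), and differentiate in $q$ and in $w$ at $q=1/2$. This shows that
$$\chi'(w\bar k_{1/2}(a))\,\Delta(a)\qquad\text{and}\qquad\chi'(w\bar k_{1/2}(a))\,\bar k_{1/2}(a)$$
do not depend on $a$.

Let $J=\bar k_{1/2}(I)$. If these quantities vanished for all $w$, then $\phi'$ would be constant on $(0,\max J)$, and (8) would make $\Delta$ constant. So they are nonzero for some $w$. Taking their ratio shows that $\bar k_{1/2}$ is proportional to $\Delta$.

Thus $J$ is a nondegenerate interval, and (8) says that $s\phi'(s)$ is constant on each interval $wJ$. The interiors of these intervals cover $(0,\max J)$. Therefore $s\phi'(s)=c\ne0$ on $(0,\max J)$.

Now apply (8) to arbitrary $a_1',a_2'$, with $q=0$ and $w<\max J/\max k$. It shows that $k(a,a_1')/k(a,a_2')$ does not depend on $a$. So $k(a,a')=k_1(a)k_2(a')$ with continuous positive factors. By A1, neither factor is constant.

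Finally, let $a_2'$ maximize $k_2$, and choose $a_1'$ with $k_2(a_1')<k_2(a_2')$. At $q=0$, (8) says that $s\phi'(s)$ is constant on each interval $w\,k_2(a_2')\,k_1(I)$. The interiors of these intervals cover $(0,\max k)$, so $\phi=c\log+\,c'$ on $(0,\max k]$. Concavity of (7) in $q$ forces $c>0$.

**Step 3: the price in case 1.** The loss equals $c$ times the Cox loss of the bounded score $\log k_2(f)$, plus the mean of $\delta\,(c'+c\log(k_1(f)k_2(f)))$. Theorem 2(b) gives $\Pi_n=O(1/n)$. In particular, the two cases exclude each other. ∎

## Appendix C. Proof of Theorem 2

Write $\kappa=1-e^{-B}$, and let the reference model be $f=0$. For an interval $v$ of times, put $\pi_v=P(y\in v)$ and $s_v=s_{\min v}$. If the intervals $v$ are disjoint, so are the intervals $(s_v-\pi_v,s_v]$. Hence, for nonincreasing $\varphi\ge0$,
$$\sum_v\pi_v\,\varphi(s_v)\le\int_0^1\varphi(u)\,du.\tag{9}$$
Let $\widetilde F_f$ be the loss (1) with $s_t^f$ replaced by $\tilde s_t=s_t^f+e^B/n$.

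**Lemma 9.** *For every $P$ and $f$,*
$$|\mathbb EF_f(P_n)-F_f(P)|\le\frac{e^{4B}}n\sum_{t:\,d_t>0}\frac{d_t}{s_t}\qquad\text{and}\qquad\mathbb E\widetilde F_f(P_n)\ge F_f(P).$$
*For $n\ge2$, we also have $0\le\widetilde F_f-F_f\le C(\log n)/n$.*

*Proof.* Condition on one sampled point having an event at $t$, and let $a\in[e^{-B},e^B]$ be its value of $e^f$. Let $\Sigma$ be the sum of $\mathbf 1\{y\ge t\}e^{f(x)}$ over the other $n-1$ points, and let $V$ be one more independent summand. By exchangeability, with $0/0=0$,
$$\frac1n\ge\mathbb E\frac V{V+\Sigma}\ge s_t^f\,\mathbb E\frac1{e^B+\Sigma}.$$
Jensen's inequality gives $\mathbb E\log\frac{e^B+\Sigma}n\ge\log s_t^f$, which proves the second claim.

Next, $\log\frac{e^B+\Sigma}{a+\Sigma}\le\frac{e^{3B}}{e^B+\Sigma}$. Using this for the lower bound and Jensen's inequality for the upper bound,
$$-\frac{e^{3B}}{ns_t^f}\le\mathbb E\log\frac{a+\Sigma}n-\log s_t^f\le\frac{e^B}{ns_t^f}.$$
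Since $s_t^f\ge e^{-B}s_t$, the first claim follows. The last claim follows from (9) with $\varphi(u)=\log(1+e^{2B}/(nu))$. ∎

### C.1 Proof of Part (b)

Equation (5) gives $b=0$. If $\hat d_t$ is the empirical version of $d_t>0$, then
$$\mathbb E[\hat d_t\log\hat d_t]-d_t\log d_t\le\operatorname{Var}(\hat d_t)/d_t\le1/n.$$
With Lemma 9, this gives $g\le(e^{4B}+1)m/n$.

For the lower bound, let $K=\min\{m,n\}$. Apply Lemma 6 to the uniform distribution on the pairs $(x_0,t,1),(x_0,t,0)$, $t\in[K]$. Under $P_\xi$, each $s_t$ is unchanged and $d_t=(1+\xi_t\eta)/(2K)$, where $\eta^2=2K/(9n)$. By (5),
$$g\ge\tfrac14\big[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\big]\ge\frac{\eta^2}4=\frac K{18n}.\qquad∎$$

### C.2 Proof of the Lower Bound in Part (a)

Let $K=\min\{m,\lfloor(n/3)^{1/3}\rfloor\}$. Using distinct features, let $P$ have the following atoms.

- For $t\in[K]$, a pair $(x_0,t,1),(x_0,t,0)$. Each atom has mass $p=1/(6K)$, and the pair has sign $\xi_t$.
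- For $t\in[K]$ and $j\in[K^2]$, a pair $(x_{tj}^+,t,0),(x_{tj}^-,t,0)$. Each atom has mass $p'=1/(6K^3)$, and the pair has sign $\xi_{tj}$.
- One atom $(x_1,K,0)$ of mass $1/3$.

Lemma 6 applies, since $p\ge p'\ge1/(2n)$. For $t\le K$, we have $s_t\ge1/3$, and $s_t$ is the same under every $P_\xi$.

Given $\xi$, set $\xi_{K+1}=0$ and define
$$e^{f(x_{tj}^\pm)}=1\pm\kappa\,\xi_{tj}\,\frac{\xi_t-\xi_{t+1}}2,$$
with $f=0$ elsewhere. Then $|f|\le B$. Put
$$\eta=\frac1{3\sqrt{np}}=\sqrt{\frac{2K}{3n}},\qquad u=\frac{\kappa K^2}3\sqrt{\frac{p'}n}=\frac{\kappa\eta}6.$$
Under $P$ we have $s_t^f=s_t$. Under $P_{\pm\xi}$ the contributions of times $t,\dots,K$ telescope, and
$$d_t=p(1\pm\xi_t\eta),\qquad s_t^f=s_t\pm\xi_tu.$$

On these distributions, $F_f-F_0=\sum_td_t\log(s_t^f/s_t)$. This vanishes at $P$. Let $v_t=u/s_t$, so that $u\le v_t\le\eta/2\le1/2$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the average of $F_f-F_0$ over $P_{\pm\xi}$ is at least
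$$\sum_tp\,(\eta v_t-v_t^2)\ge\frac{Kp\,\eta u}2=\frac{\kappa K}{108n}.$$
Here $\sum_td_t/s_t\le1$. By Lemma 9, the bisection has gain $(\kappa K/108-4e^{4B})/n$. This is at least $cK/n$ when $m,n\ge C$, and Lemma 6 finishes the proof. ∎

### C.3 Proof of the Upper Bound in Part (a)

The bound $Cm/n$ follows from (b). For the other bound, we replace the entropy in (5) by a multiscale offset that gives less weight to short time intervals.

Enlarge the grid so that $m=2^h$, and consider its binary tree of dyadic intervals. An internal node $v$ has children $v0$ and $v1$. Put
$$d_v=\sum_{t\in v}d_t,\qquad\lambda_v=\frac{\pi_v}{s_v},\qquad p_v=\frac{d_{v0}}{d_v},$$
$$N_v=2\pi_v+d_{v0}\log p_v+d_{v1}\log(1-p_v),\qquad\nu_v=\frac{N_v}{s_v},$$
with $0/0=0$ and $0\log0=0$. Binary entropy is less than 1, so $\lambda_v\le\nu_v\le2\lambda_v$.

Let $A=e^{2B}$, $L=A+\log(1+n)$ and $\mu=((\log n)/n)^{1/3}$. For $n\ge C$ we have $\mu\le1/(12L)$. Define
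$$\Phi=d_{[m]}\log d_{[m]}+\frac1\mu\sum_{v\text{ internal}}\Phi_v,\qquad\Phi_v=\frac{N_v^2}{s_v}.$$
This function does not depend on $f$. It is continuous because $\Phi_v\le4\pi_v$.

Let $\mathcal P^\circ$ consist of the distributions with all $d_t>0$. Primes denote quantities computed under $Q\in\mathcal P^\circ$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, differentiation gives
$$D_v:=D_{\Phi_v}(P,Q)=2\nu_v'\,d_v\,\mathrm{kl}(p_v,p_v')+s_v(\nu_v-\nu_v')^2.\tag{10}$$

We use two lemmas, proved below.

**Lemma 10.** *For all $f$, we have $D_{\widetilde F_f}\le D_\Phi+7A^2\mu^2h$ on $\mathcal P\times\mathcal P^\circ$.*

**Lemma 11.** *For all $P$, we have $\mathbb E\Phi(P_n)-\Phi(P)\le\dfrac1n+\dfrac{28h(1+\log n)}{\mu n}$.*

Apply Lemma 8 to $\Lambda_f=\widetilde F_f-\Phi$, and use the offset $\Xi=-\Phi$. Lemmas 9–11 give
$$b+g\le Ch\Big(\mu^2+\frac{\log n}{\mu n}\Big)=2Ch\Big(\frac{\log n}n\Big)^{2/3}.\qquad∎$$

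*Proof of Lemma 10.* With $u_t=\log(\tilde s_t/\tilde s_t')$, direct calculation gives
$$D_{\widetilde F_f}(P,Q)=\sum_t\big[d_tu_t-d_t'(e^{u_t}-1)\big].$$
Call an internal node *heavy* if $\lambda_v'>\mu$, and *light* otherwise. The value of $\lambda'$ at a child is at most its value at the parent, so ancestors of heavy nodes are heavy. Let $\mathcal C$ be the partition of $[m]$ into maximal nodes that are not heavy.

Put $\bar u_v=\sum_{t\in v}d_t'u_t/d_v'$. Apply Jensen's inequality to the exponential within each cell of $\mathcal C$, and telescope $\sum_td_tu_t$ over the light nodes. This gives
$$D_{\widetilde F_f}\le\sum_{v\in\mathcal C}\big[d_v\bar u_v-d_v'(e^{\bar u_v}-1)\big]+\sum_{v\text{ light}}d_v(p_v-p_v')(\bar u_{v0}-\bar u_{v1}).\tag{11}$$

*The first sum.* Each term is at most $\mathrm{KL}(d_v,d_v')=d_v\log(d_v/d_v')-d_v+d_v'$. By the chain rule, these bounds add up to
$$\mathrm{KL}(d_{[m]},d_{[m]}')+\sum_{v\text{ heavy}}d_v\,\mathrm{kl}(p_v,p_v').$$
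The first term is the contribution of $d_{[m]}\log d_{[m]}$ to $D_\Phi$. By (10), each remaining term is at most $D_v/\mu$.

*The second sum.* The oscillation of $\log\tilde s_t$ over $t\in v$ is at most $\log(1+n)$. If $\lambda_v\le1/2$, it is also at most $A\lambda_v/(1-\lambda_v)\le2A\lambda_v$. In all cases it is at most $2L\lambda_v$. The same bounds hold under $Q$, and $|\bar u_{v0}-\bar u_{v1}|$ is at most the sum of the two oscillations. Fix a light node $v$.

If $\lambda_v\le4\lambda_v'$, then $\lambda_v\le1/2$. The term for $v$ in (11) is at most
$$10A\lambda_v'd_v|p_v-p_v'|\le\lambda_v'd_v\Big(\frac{4(p_v-p_v')^2}\mu+7A^2\mu\Big)\le\frac{D_v}\mu+7A^2\mu^2d_v.$$
The last step uses (10) and Pinsker's inequality.

If $\lambda_v>4\lambda_v'$, then $\nu_v-\nu_v'\ge\lambda_v/2$, so $D_v\ge\pi_v\lambda_v/4$. The term is at most $3L\pi_v\lambda_v\le12LD_v\le D_v/\mu$.

Finally, the sum of $d_v$ over all internal nodes is at most $h$. ∎

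*Proof of Lemma 11.* By continuity we may assume $P\in\mathcal P^\circ$. As in C.1, the term $d_{[m]}\log d_{[m]}$ contributes at most $1/n$.

Fix $v$, and let hats denote empirical quantities. Let $r$ be the number of sampled points at risk at the start of $v$, and let $j$ be the number of events in $v$. Put $W=j\,\mathrm{kl}(\hat p_v,p_v)$. Since tangents are affine, (10) gives
$$\mathbb E\Phi_v(P_n)-\Phi_v(P)=\frac1n\,\mathbb E\big[2\nu_vW+r(\hat\nu_v-\nu_v)^2\big].$$
The expression in brackets vanishes if $r=0$, so condition on a value $r\ge1$.

The binomial Chernoff bound gives $\Pr(W\ge w\mid r,j)\le2e^{-w}$. Hence
$$\mathbb E[W\mid r]\le2,\qquad\mathbb E[W^2\mid r]\le4\Pr(j\ge1\mid r)\le4r\lambda_v.$$
Next, $\hat\nu_v$ equals $W/r$ plus the average, over the $r$ points at risk, of
$$2\cdot\mathbf 1\{y\in v\}+\delta\,\mathbf 1\{y\in v0\}\log p_v+\delta\,\mathbf 1\{y\in v1\}\log(1-p_v).$$
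Given $r$, these variables are independent with mean $\nu_v$. Their second moment is at most $6\lambda_v$, since $p\log^2p\le1$ on $[0,1]$. Therefore $\mathbb E[(\hat\nu_v-\nu_v)^2\mid r]\le20\lambda_v/r$.

Combining these bounds with $\Pr(r\ge1)\le\min\{1,ns_v\}$, we get
$$\mathbb E\Phi_v(P_n)-\Phi_v(P)\le28\,\pi_v\min\{1,1/(ns_v)\}.$$
By (9), each of the $h$ levels contributes at most $28(1+\log n)/n$. ∎

### C.4 Proof of Part (c)

Choose times $t_1<\dots<t_{2^h}$ and distinct features $x_1,\dots,x_{2^h}$. Label each dyadic interval $v\subset[2^h]$ by the uniform distribution on $\{(x_i,t_i,1):i\in v\}$. This is a tree of depth $h$.

At $v$, let $f=B$ on the earlier half and $f=0$ on the later half. On samples from either child, $f$ is constant, so $F_f=F_0$.

Now take a sample from $v$, and let $\hat r$ be the empirical mass of the later half. Patients in that half contribute zero to $F_f-F_0$. An earlier patient whose risk set has empirical mass $\hat s$ contributes $\log(1-\kappa\hat r/\hat s)\le-\kappa\hat r$. Hence
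$$F_f-F_0\le-\kappa\,\hat r(1-\hat r).$$
The bisection therefore has gain $\kappa(1-1/n)/4\ge\kappa/8$. Apply Lemma 7. ∎

## Appendix D. Proof of Theorem 3

No point is paired with itself in (2), so $\mathbb EF_\theta(P_n)=(1-1/n)F_\theta(P)$.

In both lower bounds, half the mass has an event at time 1 and half is censored at time 2. The reference model is constant, and its loss is $1/4$ on all such distributions. For any model, $F_\theta=UV$, where $U$ and $V$ are the two means in the term $t=1$ of (2). Since $U$ and $V$ are affine, a bisection has gain
$$(1-1/n)\,\big(U(P^+)-U(P)\big)\big(V(P^+)-V(P)\big).\tag{12}$$

### D.1 Proof of the Lower Bound in Part (a)

Let $K=\lfloor n/2\rfloor$. Choose $4K$ points $x_i^\pm$, $i\in[2K]$, in the unit ball, at mutual distance at least $r=cn^{-1/d}$. Take $c$ small enough that $r/2\le1/m-\varrho$. Let $P$ be uniform on the pairs $(x_i^\pm,1,1)$ for $i\le K$ and $(x_i^\pm,2,0)$ for $i>K$. Each atom has mass $1/(4K)\ge1/(2n)$, so Lemma 6 applies.

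Given $\xi$, put $u(x_i^\pm)=\pm\xi_ir/2$ for $i\le K$, and $u(x_i^\pm)=\mp\xi_ir/2$ for $i>K$. Extend $u$ to a 1-Lipschitz function on the ball with $|u|\le r/2$. Set
$$f_1=1/m-u,\qquad f_2=1/m+u,\qquad f_j=1/m\quad(j\ge3).$$
This model belongs to $\Theta$ and has $S_1=1-1/m+u$. By (12), the bisection into $P_{\pm\xi}$ has gain
$$\Big(1-\frac1n\Big)\frac K{9n}\sinh^2\Big(\frac r{2\sigma}\Big)\ge c'n^{-2/d}.$$
Lemma 6 finishes the proof. ∎

### D.2 Proof of the Upper Bound in Part (a)

At level $j\ge0$, partition $\mathcal Z$ according to $(y,\delta)$ and the dyadic subcube of $[-1,1]^d$ of side $2^{1-j}$ that contains $x$. There are at most $2m2^{jd}$ cells. Let $\|P\|_j$ be the Euclidean norm of the vector of cell masses.

Each function $w$ whose mean appears in (2) is bounded by $C$ and is $C$-Lipschitz in $x$. Let $w_j$ be constant on each level-$j$ cell, equal to the value of $w$ at a fixed point of that cell. Then $|w_j-w_{j-1}|\le C2^{-j}$ and $|w-w_J|\le C2^{-J}$. Hence
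$$|P[w]-Q[w]|\le C\sum_{j=0}^J2^{j(d/2-1)}\|P-Q\|_j+C2^{-J}.$$
The divergence $D_{F_\theta}(P,Q)$ is a sum of at most $m$ products of two such differences. By the Cauchy–Schwarz inequality,
$$D_{F_\theta}(P,Q)\le\Phi(P-Q)+C4^{-J},\qquad\text{where}\quad\Phi(P)=C\sum_{j=0}^J2^{(J-j)/2}\,2^{j(d-2)}\|P\|_j^2.$$

The function $\Phi$ is a quadratic form, so $D_\Phi(P,Q)=\Phi(P-Q)$. Since $\mathbb E\|P_n-P\|_j^2\le1/n$ and $d\ge3$,
$$\mathbb E\Phi(P_n)-\Phi(P)\le C2^{J(d-2)}/n.$$
Apply Lemma 8 to $F_\theta-\Phi$ with $\mathcal P^\circ=\mathcal P$. This gives
$$b+g\le C\big(4^{-J}+2^{J(d-2)}/n\big).$$
Choose $J$ so that $2^J\asymp n^{1/d}$. ∎

### D.3 Proof of Part (b)

Fix $2^h$ points in $[1/2,1]$. A node is a pair $(I_1,I_2)$ of dyadic blocks of these points, both of the same size. Its events have features $(a,0,\dots,0)$ with $a$ uniform on $I_1$. Its censored points have features $(0,a,0,\dots,0)$ with $a$ uniform on $I_2$. One child keeps the upper half of $I_1$ and the lower half of $I_2$. The other child keeps the remaining halves.

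Let $\tau_i$ strictly separate the two halves of $I_i$. Give time 1 the logit $-M(x_1/\tau_1+x_2/\tau_2-1)$, and give all other times the logit 0. As $M\to\infty$, $S_1$ tends to 1 on the upper halves and to 0 on the lower halves. The gain (12) tends to
$$\Big(1-\frac1n\Big)\frac{(e^{1/\sigma}-1)(1-e^{-1/\sigma})}{16}\ge\frac18\sinh^2\Big(\frac1{2\sigma}\Big).$$
Every smaller gain is attained at finite $M$, so Lemma 7 gives the result. ∎

## Appendix E. Proof of Corollary 4

Use the trees of Appendices B, C.4 and D.3. The calculations there show that the bisections have a fixed gain $\gamma>0$ when $\overline F_\theta$ is replaced by $F_\theta-F_{\theta_0}$. This $\gamma$ does not depend on $n$ or $h$.

The functions $G_\theta-G_0$ and $F_\theta-F_{\theta_0}$ differ by at most $2b^*$ on $\mathcal P$. As in Lemma 5, each bisection lowers the average of $G_0$ by at least $\gamma-4b^*$.

Recall that $G^\alpha_{\theta_0}\ge G_0$, with equality at point masses. For the root $P$, inequality (6) applied to $H=G^\alpha_{\theta_0}$ gives
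$$h(\gamma-4b^*)\le G_0(P)-\sum_zP(z)G_0(\mathbf e_z)\le G^\alpha_{\theta_0}(P)-\sum_zP(z)G^\alpha_{\theta_0}(\mathbf e_z)\le7ng_\alpha.$$
If $b^*<\gamma/4$, letting $h\to\infty$ shows that $g_\alpha=\infty$. ∎
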